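\documentclass[journal,10pt]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\cross}{cr}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\sign}{sign}

\begin{document}

\title{On the Complexity of the\\ Weighted Fused Lasso on Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\markboth{On the Complexity of the Weighted Fused Lasso on Graphs}{}
\maketitle

\begin{abstract}
On a chain with $n$ vertices, the solution path of the weighted fused
lasso has $\Theta(n^2)$ linear segments in the worst case \cite{bento}.
We study the same quantity on other graphs. Over all weighted graphs
with $n$ vertices, we prove that the largest number of segments is
exactly $2^n-n$. Over graphs of treewidth $k$ it is
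$(2n/k)^{\Theta(k)}$, and for fixed $k$ the exponent of $n$ lies between
$k/2$ and $k+\mathcal{O}(\sqrt{k})$. Trees are already harder than
chains: their worst case is $\Omega(n^{2.58})$ and $\mathcal{O}(n^5)$.
It follows that a minor-closed family of graphs has solution paths of
polynomial size if and only if its treewidth is bounded.
\end{abstract}

\section{Introduction}

The weighted fused lasso on a graph $G=(V,E)$ with $n$ vertices is the
problem
\begin{equation}\label{eq:wgfl}
\underset{x\in\mathbb{R}^V}{\text{minimize}}\;
\frac12\sum_{v\in V}(x_v-y_v)^2
+\gamma\sum_{uv\in E}\alpha_{uv}|x_u-x_v|,
\end{equation}
with input $y\in\mathbb{R}^V$, weights $\alpha_{uv}\ge0$ and tuning
parameter $\gamma\ge0$. We abbreviate it WGFL. It includes the
one-dimensional fused lasso \cite{tibshirani05}, anisotropic total
variation denoising of images (cf.\ \cite{rof}) and, on the complete
graph, $\ell_1$ convex clustering \cite{hocking}.

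For a fixed $\gamma$, the problem is easy on every graph. Dynamic
programming solves it on chains \cite{johnson} and on trees
\cite{kolmogorov}, and maximum flow methods solve it in general
\cite{hochbaum,chambolle}.

To tune $\gamma$, one often wants the whole \emph{solution path}
$\{x^*(\gamma):\gamma\ge0\}$, where $x^*(\gamma)$ is the unique
minimizer of \eqref{eq:wgfl}. The path is continuous and piecewise
linear. We write $T$ for its number of linear segments. The homotopy
algorithms of \cite{hoefling,taylor,arnold} trace the path on any graph,
and take at least one step per segment. Whether such a method can be
efficient therefore depends on $T$.

On a chain with equal weights, fused variables never separate, and so
$T\le n$ \cite{friedman,taylor}. Bento, Furmaniak and Ray \cite{bento}
showed that unequal weights let variables ``un-fuse'', and that the
worst case on a chain is then $\Theta(n^2)$. Their upper bound rests on
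the fact that a chain has only $\mathcal{O}(n^2)$ connected subsets. A
tree can have exponentially many, and we know of no earlier polynomial
bound for weighted trees. For the lasso with $p$ variables, Mairal and
Yu \cite{mairal} found the exact worst case, $(3^p+1)/2$. It is remarked
in \cite{chiquet} that such pathologies carry over to weighted fusion
penalties, and weights that avoid them are given there.

Our approach goes through parametric minimum cuts. These can have
exponentially many solutions \cite{carstensen}, even when there are only
two parameters and both act monotonically \cite{allman}. With \emph{one}
parameter, a halving argument that goes back to Gusfield \cite{gusfield}
gives polynomial bounds on graphs of treewidth $k$
\cite{slutzki,eppstein}, with exponent $k+2$ in \cite{eppstein}. The
solution path of \eqref{eq:wgfl} is a problem with \emph{two}
parameters, $\gamma$ and the height of a level set. The halving argument
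then breaks down, because the numbers of solutions of independent
subproblems can multiply. Eppstein \cite{eppstein} points out the lack
of bounds for more than one parameter.

$\bullet$ Our contributions are the following.
\begin{enumerate}[leftmargin=*]
\item The largest value of $T$ over all graphs with $n$ vertices is
exactly $2^n-n$ (Theorem~\ref{th:exact}).
\item Over graphs of treewidth $k$, the largest value is
$(2n/k)^{\Theta(k)}$. For fixed $k$ it is $\Omega(n^{\lceil k/2\rceil})$
and $\mathcal{O}(n^{k+\mathcal{O}(\sqrt k)})$
(Theorem~\ref{th:treewidth}). To leading order, this upper exponent is
the one that \cite{eppstein} obtains for a single parameter.
\item Over trees, the largest value is $\Omega(n^{\log_26})$ and at most
$4n^5$ (Theorem~\ref{th:trees}). In particular, the quadratic bound of
\cite{bento} fails on trees.
\item In a minor-closed family, $T$ is polynomially bounded if and only
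if the treewidth is bounded (Corollary~\ref{co:minor}).
\end{enumerate}

\section{Main results}

We first translate WGFL into a question about cuts. For $S\subseteq V$,
let $y(S)=\sum_{v\in S}y_v$, and let $\alpha(\delta S)$ be the total
weight of the edges with exactly one end in $S$. Our inductions need an
additional vector $c\in\mathbb{R}^V$ of \emph{offsets}. We call
$(G,\alpha,y,c)$ an \emph{instance}. Problem \eqref{eq:wgfl} corresponds
to $c=0$.

\begin{theorem}\label{th:cuts}
For $\beta\in\mathbb{R}$, let $z(\beta)$ be the minimizer of
\begin{equation}\label{eq:z}
\frac12\|z-\beta y-c\|_2^2+\sum_{uv\in E}\alpha_{uv}|z_u-z_v|.
\end{equation}
For $(\beta,t)\in\mathbb{R}^2$, let
\begin{align}
E_S(\beta,t)&=\alpha(\delta S)+t|S|-\beta y(S)-c(S),\label{eq:energy}\\
f(\beta,t)&=\min_{S\subseteq V}E_S(\beta,t).\label{eq:f}
\end{align}
Both $\{v:z_v(\beta)>t\}$ and $\{v:z_v(\beta)\ge t\}$ attain the minimum
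in \eqref{eq:f}, and every minimizer lies between these two sets. If
$c=0$, then $x^*(\gamma)=\gamma z(1/\gamma)$ for all $\gamma>0$.
\end{theorem}

Theorem~\ref{th:cuts} is known \cite{hochbaum,chambolle}. A short proof
is in the Supplementary Material. When $c=0$, it shows that $T-1$ is the
number of breakpoints of $z$ on $\beta>0$. We also use the standard fact
that the minimizer of \eqref{eq:z} is a $1$-Lipschitz function of
$\beta y+c$.

We use the following notation. The $\beta$-axis is horizontal and the
$t$-axis is vertical.
\begin{itemize}[leftmargin=*]
\item An \emph{envelope} is a minimum of finitely many affine functions
on $\mathbb{R}^2$. The function \eqref{eq:f} is the envelope of the
instance.
\item A \emph{region} of an envelope $f$ is a maximal open convex set on
which $f$ is affine. There are $\nu(f)$ regions, and $\nu_C(f)$ of them
meet a given open set $C$.
\item The \emph{diagram} of $f$ is the complement of the union of its
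regions. It consists of \emph{corners}, where three or more regions
meet, and of straight \emph{walls}, each separating two regions.
\item A \emph{tree decomposition} of $G$ is a tree whose \emph{nodes}
carry subsets of $V$, called \emph{bags}. Every edge of $G$ lies in a
bag, and the bags containing a given vertex form a nonempty subtree. The
\emph{treewidth} is at most $k$ if all bags can be taken of size at most
$k+1$.
\end{itemize}

Three observations are used repeatedly.

{\bf 1)} The diagram of an instance is the union of the $n$ curves
$t=z_v(\beta)$. Indeed, by Theorem~\ref{th:cuts}, the minimizer is
unique away from these curves, while on a curve there are minimizers of
two different sizes. So each region has a single minimizer, its
\emph{label}. Labels shrink as we move up a vertical line, and no wall
is vertical. A curve can bend only at a corner.

For any envelope $f$, two regions share at most one wall, and the
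adjacency graph of the regions is planar. Hence $f$ has fewer than
$3\nu(f)$ walls. At least three walls end at each corner, so $f$ has
fewer than $2\nu(f)$ corners. In particular,
\begin{equation}\label{eq:Tnu}
T\le2\nu(f).
\end{equation}

{\bf 2)} Instances are closed under three operations. Translating an
envelope in the plane changes only the offsets. Adding two envelopes
gives the envelope of the disjoint union. Finally, we can fix which
vertices outside a set $U$ belong to $S$. For $Z\subseteq V\setminus U$,
let $f_{U,Z}$ be the envelope of the instance induced on $U$ with
offsets
\[
c_v+\sum_{u\in Z}\alpha_{uv}-\sum_{u\notin U\cup Z}\alpha_{uv},
\]
where $\alpha_{uv}=0$ if $uv\notin E$. It depends on $Z$ only through
the neighbors of $U$. If $U$ is partitioned into $Y,U_1,\dots,U_r$, and
no edge joins two different $U_i$, then
\begin{equation}\label{eq:split}
f_{U,Z}=\min_{Z'\subseteq Y}\Big(A_{Z'}+\sum_{i=1}^r f_{U_i,Z\cup Z'}\Big)
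\end{equation}
for some affine functions $A_{Z'}$.

{\bf 3)} On a compact interval $J\subset(0,\infty)$ of values of
$\beta$, offsets can be replaced by leaves. Attach to each $v$ a leaf
$v'$ with $\alpha_{vv'}=|c_v|$ and $y_{v'}=K\sign(c_v)$, and set all
offsets to zero. Extend the old solution by $z_{v'}=\beta y_{v'}-c_v$.
For large $K$ and all $\beta\in J$ we have
$\alpha_{vv'}\sign(z_{v'}-z_v)=c_v$. So the extended vector satisfies
the optimality conditions of the new instance.

\medskip
$\bullet$ The lower bounds in our first two theorems come from one
construction, which makes the labels count in binary.

\begin{lemma}\label{le:counter}
Suppose that each vertex of $G$ has a \emph{level} in $\{0,\dots,L\}$,
that all levels occur, and that adjacent vertices have different levels.
Suppose also that a vertex of level $j$ has exactly one neighbor of each
level $i<j$. Let $\epsilon=2^{-L}/(4n)$ and $c=0$. For $v$ of level $j$,
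and its neighbor $u$ of level $i<j$, let
\begin{equation}\label{eq:counter}
y_v=\epsilon^{2j},\qquad
\alpha_{uv}=\epsilon^{2i+1}-2^{-i}\epsilon^{2j}>0.
\end{equation}
For any signs $b_0=1$ and $b_1,\dots,b_L\in\{-1,1\}$, the set of
vertices whose level $j$ has $b_j=1$ is the unique minimizer of
\eqref{eq:f} at
\[
\beta_b=\sum_{i=0}^Lb_i2^{-i}>0,\qquad
t_b=\sum_{i=0}^Lb_i\epsilon^{2i+1}.
\]
\end{lemma}

The idea is that a vertex of level $j$ should find the $j$th binary
digit of $\beta$ by subtracting the earlier digits. Subtraction calls
for the negative weights $-2^{-i}\epsilon^{2j}$. We make them positive
by adding $\epsilon^{2i+1}$. This pushes all vertices of level above $i$
by the same amount, and the choice of $t$ cancels the push.

\begin{proof}
Let $S$ be a minimizer. Put $s_u=1$ for $u\in S$ and $s_u=-1$ otherwise.
Let
\[
h_v=E_{S\setminus\{v\}}-E_{S\cup\{v\}}
=\beta_by_v-t_b+\sum_u\alpha_{uv}s_u.
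\]
By optimality, $s_v=\sign(h_v)$ whenever $h_v\neq0$. Let $v$ have level
$j$, and assume by induction that $s_u=b_i$ for all $u$ of level $i<j$.
Then
\[
h_v=\epsilon^{2j}\sum_{i\ge j}b_i2^{-i}-\sum_{i\ge j}b_i\epsilon^{2i+1}
+\sum_{u\text{ of level}>j}\alpha_{uv}s_u.
\]
The first term has sign $b_j$ and absolute value at least
$2^{-L}\epsilon^{2j}$. The other two together have absolute value at
most $2n\epsilon^{2j+1}=2^{-L-1}\epsilon^{2j}$. Hence $s_v=b_j$.
\end{proof}

\begin{theorem}\label{th:exact}
On any graph with $n$ vertices, WGFL has at most $2^n-n$ linear
segments. For every $n$, some weights and input on the complete graph
give exactly $2^n-n$.
\end{theorem}

\begin{proof}
\emph{Upper bound.} A breakpoint is certified by three non-collinear
points on the graph of $x^*$, over an arbitrarily small interval. So a
small perturbation of $y$ cannot decrease $T$, and we may assume that
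the entries of $y$ are distinct.

Call a region \emph{proper} if it meets the half-plane $\beta>0$ and its
label is neither $\emptyset$ nor $V$. Let $p$ be the number of proper
regions. At a point with $\beta>0$ in a proper region with label $S$,
the inequalities $E_S<E_\emptyset$ and $E_S<E_V$ give
\[
\frac{y(S)}{|S|}>\frac t\beta>\frac{y(V\setminus S)}{n-|S|}.
\]
Thus $S$ and $V\setminus S$ cannot both label proper regions, and
$p\le2^{n-1}-1$. Since $z(\beta)=\beta y+\mathcal{O}(1)$, exactly $n-1$
proper regions extend to $\beta=+\infty$.

Consider a corner with $\beta>0$. At least three walls end there and
none is vertical, so two consecutive walls lie on the same side of it.
The corner is then the leftmost or the rightmost point of the closure of
the region between them. This region is proper, because the regions
labelled $\emptyset$ and $V$ meet every vertical line. Hence there are
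at most $p+(p-n+1)$ such corners, and
\[
T\le 2p-n+2\le2^n-n.
\]

\emph{Lower bound.} Let $n\ge2$. Apply Lemma~\ref{le:counter} to the
complete graph, with one vertex of each level $0,\dots,n-1$. Every set
that contains the vertex of level $0$ is a label somewhere in $\beta>0$,
so $p=2^{n-1}-1$. This persists under small perturbations of
$(\alpha,y)$.

All weights are positive, so only $\emptyset$ and $V$ can be minimizers
when $|\beta|$ is small. Therefore every proper region has a leftmost
corner with $\beta>0$, and all but $n-1$ of them also have a rightmost
corner. This is a list of $2p-n+1$ corners. It remains to show that,
after a generic perturbation, their abscissae are distinct breakpoints
of $z$.

If $S$ and $S'$ are not nested, then
\[
E_S+E_{S'}-E_{S\cup S'}-E_{S\cap S'}
=2\sum_{u\in S\setminus S'}\sum_{v\in S'\setminus S}\alpha_{uv}>0.
\]
So the minimizers at any point form a chain. Suppose that
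$S_1\subsetneq S_2\subsetneq S_3$ are minimizers at $(\beta,t)$, and let
$A=S_2\setminus S_1$ and $B=S_3\setminus S_2$. Eliminating $t$ gives
$\beta Q(y)=P(\alpha)$, where
\begin{align*}
Q(y)&=|A|\,y(B)-|B|\,y(A),\\
P(\alpha)&=|B|\alpha(\delta S_1)-(|A|+|B|)\alpha(\delta S_2)
+|A|\alpha(\delta S_3).
\end{align*}
In $P$, an edge from $A$ to $B$ has coefficient $-|A|-|B|$. An edge from
$A$ to $S_1$ has coefficient $|B|$, and an edge from $A$ to
$V\setminus S_3$ has coefficient $-|B|$.

We claim that the rational function $P/Q$ determines the triple. If a
second triple has $P'/Q'=P/Q$, then $P'=\kappa P$ and $Q'=\kappa Q$ for
a constant $\kappa\ne0$. The signs of the coefficients of $Q$ show that
$\{A',B'\}=\{A,B\}$. The edges from $A$ to $B$ then give $\kappa=1$, so
$A'=A$ and $B'=B$. The other edges leaving $A$ give $S_1'=S_1$.

For generic $(\alpha,y)$, all the $Q(y)$ are therefore nonzero, and
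distinct triples give distinct values of $\beta$. A triple also
determines $t$. So distinct corners have distinct abscissae, and each
corner has exactly three minimizers and three walls.

The curves $t=z_v(\beta)$ continue through a corner, so two of its walls
lie on one side and one on the other. The corner is thus leftmost or
rightmost for only one region, and it appears only once in our list.
Moreover, two coordinates of $z$ agree on one side of it and differ on
the other, so its abscissa is a breakpoint. Hence
$T=2p-n+2=2^n-n$.
\end{proof}

For the upper bounds on sparser graphs we need to control sums of
envelopes. Let $f$ and $g$ be envelopes. For almost every
$\tau\in\mathbb{R}^2$, the diagrams of $f$ and of $g(\cdot+\tau)$ meet
only in finitely many points, at each of which two walls cross. Let
$\cross(f,g)$ be the essential supremum over $\tau$ of the number of
these points. It is symmetric, and does not change if we add an affine
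function to $f$ or $g$.

\begin{lemma}\label{le:rules}
Envelopes satisfy the following rules.
\begin{enumerate}[leftmargin=*,label=(\alph*)]
\item $\nu_C(\min_if_i)\le\sum_i\nu_C(f_i)$ for every open set $C$.
\item $\cross(\sum_if_i,g)\le\sum_i\cross(f_i,g)$.
\item $\cross(\min(f_0,f_1),g)\le\cross(f_0,g)+\cross(f_1,g)+3\nu(g)$.
\item $\nu(\sum_if_i)\le\sum_i\nu(f_i)+\sum_{i<j}\cross(f_i,f_j)$, if
there is at least one summand.
\item Let $C$ be open and convex. Suppose that, inside $C$, every
vertical line meets at most $s$ regions of $f$ and at most $s$ regions
of $g$. Then $\nu_C(f+g)\le s(\nu_C(f)+\nu_C(g))$.
\end{enumerate}
\end{lemma}

The proof is in the Supplementary Material. Rule (d), and its proof by
assigning a witness point to each region, are a form of the vertex count
for Minkowski sums in \cite{fogel,weibel}.

\begin{theorem}\label{th:treewidth}
For $1\le k<n$, let $T(n,k)$ be the largest number of linear segments of
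WGFL on a graph with $n$ vertices and treewidth at most $k$. Let
$r=\lceil k/2\rceil$. Then
\begin{equation}\label{eq:tw1}
\frac14\Big(\frac nr\Big)^r-1\le T(n,k)
\le\Big(\frac{2n}k\Big)^{\mathcal{O}(k)}.
\end{equation}
Moreover, for a constant $C_k$ that depends only on $k$,
\begin{equation}\label{eq:tw2}
T(n,k)\le C_k\,n^{k+\mathcal{O}(\sqrt k)}.
\end{equation}
\end{theorem}

The upper bound works at two scales. We cut $G$ into many small blocks,
each with few neighbors, and overlay the diagrams of all blocks under
all boundary conditions. By rule (d), this overlay is controlled by
\emph{pairs} of blocks, and a pair of blocks is again a small instance.
Inside one region of the overlay, only the few vertices that separate
the blocks still matter. A vertical line then meets few regions, so by
rule (e) the second parameter costs very little.

\begin{proof}
\emph{Lower bound.} Take the largest $\ell$ with $r2^{\ell-1}\le n$, so
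that $2^\ell>n/r$. Build a rooted tree whose root has rank $\ell$, and
in which a node of rank $\rho$ has one child of each rank
$1,\dots,\rho-1$. This binomial tree, familiar from first-fit coloring
\cite{gyarfas}, has $2^{\ell-1}$ nodes. Replace each node of rank $\rho$
by a clique of $r$ vertices with levels $(\rho-1)r,\dots,\rho r-1$. Join
the cliques of adjacent nodes completely.

Using as bags each clique together with its parent clique, we see that
the treewidth is at most $2r-1\le k$. The graph satisfies the hypotheses
of Lemma~\ref{le:counter} with $L=r\ell-1$. We may assume $L\ge2$, since
otherwise the bound is trivial.

Let $u$ and $v$ have levels $L-1$ and $L$. List the $2^{L-1}$ sign
vectors $b$ with $b_{L-1}\ne b_L$ in increasing order of $\beta_b$,
which is lexicographic order. Along this list, $(b_{L-1},b_L)$
alternates between $(-1,1)$ and $(1,-1)$. By Lemma~\ref{le:counter},
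$z_u(\beta_b)-z_v(\beta_b)$ alternates in sign. So $z_u-z_v$ has
$2^{L-1}-1$ successive pieces whose slopes alternate in sign, and
$T\ge2^{r\ell}/4-1$. Adding isolated vertices does not change $T$.

\emph{Upper bound.} Let $\sigma=k+1$. For real $q>0$, let $N(q)$ be the
largest $\nu(f)$ over instances with treewidth at most $k$ and at most
$q$ vertices. Thus $N(q)\le2^q$, and $N(q)=1$ for $q<1$. Fix an integer
$\ell\ge2$, and put $m=2^\ell$ and $s=2m\sigma$. We prove in four steps
that
\begin{equation}\label{eq:recurrence}
N(n)\le(6m4^\sigma)^2\,(3s^22^\sigma)^{\ell+1}\,N(2n/m).
\end{equation}

\emph{Step 1: blocks.} Take a rooted tree decomposition $\mathcal{T}$ of
$G$ with bags of size at most $\sigma$. By duplicating bags, we may
assume that every node has at most two children. While more than $n/m$
vertices remain, choose a deepest node whose subtree has more than $n/m$
remaining vertices in its bags. \emph{Mark} this node, and discard those
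vertices. This marks at most $m-1$ nodes. As in \cite{fomin}, we also
mark the lowest common ancestor of each pair of marked nodes. There are
now fewer than $2m$ marked nodes, and they are closed under taking
lowest common ancestors.

Let $X$ be the union of the marked bags, so that $|X|+1\le s$. The bags
that meet a given component of $G-X$ form a subtree with no marked node.
Hence the component is either never discarded, or is discarded in one
round from below a single child of the node marked in that round. In
both cases it has at most $n/m$ vertices.

Deleting the marked nodes splits $\mathcal{T}$ into at most $4m$
subtrees. Each is adjacent to at most one marked node above it and, by
the closure property, at most one below it. Within each subtree, merge
the components of $G-X$ into \emph{blocks} of at most $n/m$ vertices,
until at most one block has $n/(2m)$ vertices or fewer. This produces at
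most $4m+2m=6m$ blocks in all. The neighbors of a block lie in two
marked bags, so there are at most $2\sigma$ of them.

\emph{Step 2: the overlay.} Let $F$ be the sum of the envelopes
$f_{B,Z}$, over all blocks $B$ and all subsets $Z$ of the neighbors of
$B$. There are at most $M=6m4^\sigma$ summands. If $g$ and $g'$ are two
of them, then by observation 2, $g+g'(\cdot+\tau)$ is the envelope of an
instance with treewidth at most $k$ and at most $2n/m$ vertices. Every
crossing is a corner of this sum, so $\cross(g,g')\le2N(2n/m)$ by
observation 1. Rule (d) now gives
\begin{equation}\label{eq:overlay}
\nu(F)\le M^2N(2n/m).
\end{equation}

Fix a region $C$ of $F$. A sum of concave functions is affine on $C$
only if every summand is. Therefore $f_{K,Z}$ is affine on $C$ for every
component $K$ of $G-X$ and every $Z$.

\emph{Step 3: vertical lines.} Call $U\subseteq V$ \emph{admissible} if
all its neighbors outside $U$ lie in $X$. Then $U\setminus X$ is a union
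of components of $G-X$. Unions of admissible sets are admissible.

Let $U$ be admissible, and apply \eqref{eq:split} with $Y=U\cap X$. By
Step 2, every term of the minimum is affine on $C$. So a region of
$f_{U,Z}$ that meets $C$ is determined by the intersection of its label
with $X$. Labels are nested along a vertical line. Hence, inside $C$, a
vertical line meets at most $|X|+1\le s$ regions of $f_{U,Z}$.

\emph{Step 4: halving.} Let $\mathcal{S}$ be a subtree of $\mathcal{T}$
all of whose neighboring nodes are marked. Let $U(\mathcal{S})$ be the
set of vertices that occur only in bags of $\mathcal{S}$. This set is
admissible. We claim that, if $\mathcal{S}$ contains fewer than $2^j$
marked nodes, then for every $Z$,
\begin{equation}\label{eq:local}
\nu_C(f_{U(\mathcal{S}),Z})\le(3s^22^\sigma)^j.
\end{equation}

If $\mathcal{S}$ has no marked node, then $U(\mathcal{S})$ avoids $X$,
and the envelope is affine on $C$. Otherwise, let $\mathcal{S}$ have
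$q\ge1$ marked nodes. Let $w$ be a deepest marked node of $\mathcal{S}$
with more than $q/2$ of them at or below it. Such a node exists, because
the lowest common ancestor of all $q$ is marked. No child of $w$ has
more than $q/2$ of them in its subtree, since their lowest common
ancestor would be a deeper choice. So $\mathcal{S}-w$ consists of at
most three subtrees $\mathcal{S}_i$, each with fewer than $2^{j-1}$
marked nodes and with only marked neighbors.

Apply \eqref{eq:split} with $U_i=U(\mathcal{S}_i)$, and with $Y$ the
part of $U(\mathcal{S})$ in the bag of $w$. The minimum has at most
$2^\sigma$ terms. Up to an affine function, each term is a sum of at
most three envelopes. By induction, each of these has at most
$D=(3s^22^\sigma)^{j-1}$ regions meeting $C$. By Step 3 and two uses of
rule (e), the term has at most $s(2sD+D)\le3s^2D$ regions meeting $C$.
Rule (a) now gives \eqref{eq:local}.

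Taking $\mathcal{S}=\mathcal{T}$ and $j=\ell+1$, summing over $C$, and
using \eqref{eq:overlay}, we obtain \eqref{eq:recurrence}.

It remains to solve the recurrence. It has the form
$N(n)\le2^\Lambda N(n/2^{\ell-1})$, where
\[
\Lambda=(\ell+5)\sigma+\mathcal{O}(\ell^2+\ell\log\sigma).
\]
For $\ell=2$ we have $\Lambda=\mathcal{O}(k)$. We iterate
$\lceil\log_2(n/k)\rceil$ times, and use $N(k)\le2^k$ and
\eqref{eq:Tnu}, to get \eqref{eq:tw1}. For
$\ell=\lceil\sqrt\sigma\rceil+1$, we iterate until the argument is below
$1$. This gives $N(n)\le2^\Lambda n^{\Lambda/(\ell-1)}$, where
$\Lambda/(\ell-1)=\sigma+\mathcal{O}(\sqrt\sigma)$, and proves
\eqref{eq:tw2}.
\end{proof}

\begin{remark}
The diagram of a two-parameter problem can be constructed in time
polynomial in its size, given a polynomial-time solver for fixed
parameters \cite{srinivasan}, \cite[Sec.~3.3]{survey}. Here the solver
is a minimum cut algorithm, and the wall between labels $S'\subset S$ is
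a piece of the curve $t=z_v(\beta)$ for each $v\in S\setminus S'$. So,
for rational data on graphs of bounded treewidth, the exact solution
path can be computed in polynomial time.
\end{remark}

On trees we can give explicit exponents.

\begin{theorem}\label{th:trees}
On a tree with $n$ vertices, WGFL has at most $4n^5$ linear segments.
There are trees, weights and inputs for which it has
$\Omega(n^{\log_26})$ linear segments, where $\log_26>2.58$.
\end{theorem}

\begin{proof}
\emph{Upper bound.} Let $f$ and $g$ be the envelopes of instances on
trees with $p$ and $q$ vertices. We prove
\begin{equation}\label{eq:treeclaim}
\nu(f)\le2p^5,\qquad\cross(f,g)\le24(pq)^{5/2}.
\end{equation}
We use a joint induction on the number of vertices involved, which is
$p$ for the first bound and $p+q$ for the second. By \eqref{eq:Tnu},
this suffices.

Delete a vertex of the first tree so that the remaining components have
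sizes $p_i\le p/2$. By \eqref{eq:split}, $f=\min(f_0,f_1)$. Each of
$f_0$ and $f_1$ is an affine function plus a sum of envelopes of
instances on these components.

For the second bound, assume by symmetry that $p\ge q$. We have
$\sum_ip_i^{5/2}\le2^{-3/2}p^{5/2}$. Rules (b) and (c) give
\begin{align*}
\cross(f,g)&\le48\sum_i(p_iq)^{5/2}+6q^5\\
&\le(12\sqrt2+6)(pq)^{5/2}\le24(pq)^{5/2}.
\end{align*}

The first bound is clear for $p=1$. For $p\ge2$, put $u_i=2p_i/p$, so
that $u_i\le1$ and $\sum_iu_i\le2$. Let $w=\sum_iu_i^2\le2$. H\"older's
inequality gives $w^3\le(\sum_iu_i)^2\sum_iu_i^4\le4\sum_iu_i^4$. Hence
\[
\sum_{i<j}(u_iu_j)^{5/2}\le\sum_{i<j}u_i^2u_j^2
\le\frac12\Big(w^2-\frac{w^3}4\Big)\le1.
\]
By rules (a) and (d),
\begin{align*}
\nu(f)&\le2\Big(\frac p2\Big)^5
\Big(2\sum_iu_i^5+24\sum_{i<j}(u_iu_j)^{5/2}\Big)\\
&\le\frac{2\cdot28}{32}\,p^5\le2p^5.
\end{align*}

\emph{Lower bound.} We first make the root of a tree with $2^j$ vertices
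change sign $3^j$ times. We do this by iterating a zigzag map, a device
also used for neural networks \cite{telgarsky}.

For an instance on a rooted tree, let $\mu(\beta)$ be the minimum of
$E_S(\beta,0)$ over the sets $S$ that avoid the root, minus its minimum
over the sets that contain the root. By Theorem~\ref{th:cuts},
$z_{\mathrm{root}}$ has the sign of $\mu$ whenever $\mu\ne0$. Write
$\clip_a(w)=\max(-a,\min(a,w))$. Minimizing over the state of each child
$v$ of the root gives the usual recursion (cf.\ \cite{kolmogorov})
\[
\mu=\beta y_{\mathrm{root}}+c_{\mathrm{root}}
+\sum_{v}\clip_{\alpha_{\mathrm{root},v}}(\mu_v),
\]
where $\mu_v$ is the same quantity for the subtree at $v$. In
particular, multiplying $y$ and $c$ by $-2$, and $\alpha$ by $2$,
multiplies $\mu$ by $-2$.

Let $R_0$ be a single vertex with $y=1$ and $c=-2$, so that
$\mu^{(0)}=\beta-2$. To get $R_{j+1}$, take $R_j$ and a second copy
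rescaled as above. Make the root of the copy a child of the root of
$R_j$, using an edge of weight $2a$, where $a=3^{-j-1}$. Then
\[
\mu^{(j+1)}=\mu^{(j)}-\clip_{2a}(2\mu^{(j)}).
\]
The map $w\mapsto w-\clip_{2a}(2w)$ sends $-3a,-a,a,3a$ to $-a,a,-a,a$.
By induction and the intermediate value theorem, $\mu^{(j)}$ takes the
values $-3^{-j}$ and $3^{-j}$ alternately at some points
$\beta_0<\dots<\beta_{3^j}$ of $[1,3]$.

Remove the offsets of $R_j$ by observation 3. We obtain a tree with
$2^{j+1}$ vertices in which $z_{\mathrm{root}}$ alternates in sign at
the points $\beta_i$. Let $\rho=\min_i|z_{\mathrm{root}}(\beta_i)|>0$.

Now attach $M=2^{j+1}$ further leaves to the root. Let
$\theta=\rho/(12M)$. Leaf number $h\in\{1,\dots,M\}$ gets input
$h\theta$ and edge weight $\theta/3$. For $\beta\in[1,3]$, the intervals
\[
I_h(\beta)=[\beta h\theta-\theta/3,\ \beta h\theta+\theta/3]
\]
are disjoint and lie in $(-\rho/2,\rho/2)$. The coordinate of leaf $h$
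is the point of $I_h(\beta)$ nearest to $z_{\mathrm{root}}$.

In the optimality conditions of the old tree, the new leaves act as a
change of at most $M\theta/3<\rho/2$ in the input of the root. So
$z_{\mathrm{root}}$ moves by less than $\rho/2$. Between $\beta_i$ and
$\beta_{i+1}$, it therefore passes from one side of all the intervals to
the other.

During this passage, leaf $h$ moves from one of the parallel lines
$\beta h\theta\pm\theta/3$ to the other, so its coordinate has a
breakpoint. At that breakpoint $z_{\mathrm{root}}\in I_h(\beta)$, since
otherwise the coordinate would be locally affine. The breakpoints of
different leaves are thus distinct. Hence $T>M3^j=2\cdot6^j$ on a tree
with $2^{j+2}$ vertices. For other values of $n$, add leaves with weight
zero.
\end{proof}

Finally, among minor-closed families, bounded treewidth is also
necessary for a polynomial bound. This direction is a reduction from a
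theorem of Gajjar and Radhakrishnan \cite{gajjar}, by planar duality.

\begin{corollary}\label{co:minor}
Let $\mathcal{G}$ be a minor-closed family of graphs. The number of
linear segments of WGFL on the graphs of $\mathcal{G}$ is bounded by a
polynomial in $n$ if and only if $\mathcal{G}$ has bounded treewidth.
\end{corollary}

\begin{proof}
Sufficiency is Theorem~\ref{th:treewidth}. A minor-closed family of
unbounded treewidth contains every planar graph \cite{robertson}, so it
is enough to find planar instances with superpolynomial $T$.

By \cite[Thm.~1 and Sec.~1.1]{gajjar}, there is a plane acyclic digraph
$D$ with $q$ vertices, a source and a sink on a common face, and arc
lengths $\lambda_e(\beta)$ affine in $\beta$, whose source--sink
distance has $p=q^{\Omega(\log q)}$ linear pieces. Delete everything
that lies on no source--sink path. Shift $\beta$ so that a compact
interval $J\subset(0,\infty)$ meets the interior of every piece.

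Draw an arc $e_0$ from the sink to the source through their common face.
For a set $S$ of faces of the resulting graph, let
\[
\phi_S(e)=\mathbf{1}[\mathrm{left}(e)\in S]
-\mathbf{1}[\mathrm{right}(e)\in S].
\]
This is a circulation. Since $D$ is acyclic, the sets $S$ with
$\phi_S\ge0$ and $\phi_S(e_0)=1$ correspond exactly to the source--sink
paths. So, for large $K$ and all $\beta\in J$, the minimizers of
\[
K(1-\phi_S(e_0))+\sum_{e\in D}
\big[(\lambda_e(\beta)-K)\phi_S(e)+K|\phi_S(e)|\big]
\]
correspond exactly to the shortest paths.

Up to a constant, this expression is $E_S(\beta,0)$ for an instance on
the planar dual, which has $\mathcal{O}(q)$ vertices. Therefore
$\{v:z_v(\beta)>0\}$ takes at least $p$ values on $J$. It takes
$\mathcal{O}(q)$ values on each linear segment of $z$. Observation 3
removes the offsets and keeps the graph planar, and we get
$T=\Omega(p/q)$.
\end{proof}

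\section{Numerical example}

For $n=3$, Theorem~\ref{th:exact} gives $5$ segments, and small integers
suffice to attain them. Take a triangle with $y=(40,6,0)$,
$\alpha_{12}=\alpha_{23}=1$ and $\alpha_{13}=5$. The optimality
conditions give the following path.
\[
\begin{array}{c|ccc}
\gamma & x_1^* & x_2^* & x_3^*\\ \hline
{[0,1]} & 40-6\gamma & 6 & 6\gamma\\
{[1,3]} & 40-6\gamma & 3+3\gamma & 3+3\gamma\\
{[3,4]} & 40-6\gamma & 6+2\gamma & 4\gamma\\
{[4,14/3]} & 20-\gamma & 6+2\gamma & 20-\gamma\\
{[14/3,\infty)} & 46/3 & 46/3 & 46/3
\end{array}
\]
This shows the mechanism of Lemma~\ref{le:counter}. Vertex $1$ pulls
both other vertices up, but it pulls vertex $3$ harder, so relative to
vertex $3$ it pushes vertex $2$ down. Vertices $2$ and $3$ fuse at
$\gamma=1$, and un-fuse in the opposite order at $\gamma=3$. The proper
regions have labels $\{1\}$, $\{1,2\}$ and $\{1,3\}$, one from each
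complementary pair.

\section{Future work}

The size of the solution path depends strongly on the graph. In the
worst case it is quadratic on chains, larger but still polynomial on
trees, $(2n/k)^{\Theta(k)}$ at treewidth $k$, and exactly $2^n-n$ with
no restriction.

Two exponents remain undetermined. On trees, we know only that the
exponent lies between $\log_26$ and $5$. For large fixed $k$, our lower
and upper exponents differ asymptotically by a factor of two. Our upper
bound allows every subset of a bag at every halving step, and a finer
use of submodularity might reduce this count.

\clearpage

{\bf\large Supplementary Material to ``On the Complexity of the Weighted
Fused Lasso on Graphs''}

\section{Proof of Theorem \ref{th:cuts}}

\begin{proof}[Proof of Theorem \ref{th:cuts}]
Write $z=z(\beta)$. The optimality conditions of \eqref{eq:z} provide
numbers $\phi_{uv}=-\phi_{vu}$ with $|\phi_{uv}|\le\alpha_{uv}$, such
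that $\phi_{uv}=\alpha_{uv}$ whenever $z_u>z_v$, and
\[
\beta y_u+c_u-z_u=\sum_v\phi_{uv}\quad\text{for all }u.
\]
Summing over $u\in S$ and substituting in \eqref{eq:energy} gives
\[
E_S(\beta,t)=\sum_{u\in S,\,v\notin S}(\alpha_{uv}-\phi_{uv})
+\sum_{u\in S}(t-z_u).
\]
The first sum is nonnegative, and it vanishes for $S=\{v:z_v>t\}$ and
for $S=\{v:z_v\ge t\}$. The second sum is minimized exactly by the sets
between these two. This proves the claim about minimizers.

If $c=0$, the substitution $x=\gamma z$ turns the objective of
\eqref{eq:wgfl} into $\gamma^2$ times \eqref{eq:z}, with
$\beta=1/\gamma$.
\end{proof}

\section{Proof of technical Lemma \ref{le:rules}}

\begin{proof}[Proof of Lemma \ref{le:rules}]
A sum of concave functions is affine on an open convex set only if each
summand is. So the regions of $f+g$ are exactly the nonempty sets
$R\cap R'$, where $R$ is a region of $f$ and $R'$ is a region of $g$.

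(a) A region of $\min_if_i$ that meets $C$ has the same affine function
as a region of some $f_i$ that meets $C$. Distinct regions of an
envelope have distinct affine functions.

(b), (c) For almost every $\tau$, the number of crossings of an envelope
$f$ with $g(\cdot+\tau)$ is the total number of breakpoints of the
restrictions of $f$ to the walls of $g(\cdot+\tau)$. On one wall, a
breakpoint of a sum is a breakpoint of some summand, which gives (b).
If two concave functions of one variable have $j_0$ and $j_1$
breakpoints, their minimum has at most $j_0+j_1+2$ pieces, and so at
most $j_0+j_1+1$ breakpoints. Since $g$ has fewer than $3\nu(g)$ walls,
this gives (c).

(d) By (b) and induction, it is enough to treat two summands $f$ and
$g$. A small translation of $g$ keeps every nonempty $R\cap R'$
nonempty, and does not change the right-hand side. So we may assume that
the two diagrams meet only at crossings of walls, and that there are at
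most $\cross(f,g)$ crossings.

Choose a point $o$ that lies on none of the lines through a crossing
perpendicular to one of its two walls. For each region $R\cap R'$, let
$p$ be the point of its closure nearest to $o$.

If $p\in R'$, then $p$ is locally, and so by convexity globally, the
point of the closure of $R$ nearest to $o$. Then $R$ determines $p$, and
$p$ determines $R'$. This accounts for at most $\nu(f)$ regions. In the
same way, the case $p\in R$ accounts for at most $\nu(g)$ regions.

Otherwise $p$ lies on both diagrams, so it is a crossing. The two walls
divide a neighborhood of $p$ into four sectors. The point $p$ is nearest
to $o$ in a sector only if $o-p$ lies in the polar cone of that sector.
The four polar cones have disjoint interiors, and by the choice of $o$
the vector $o-p$ is on none of their boundaries. So each crossing
accounts for at most one region.

(e) For each region of $f$ or $g$ that meets $C$, project its
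intersection with $C$ to the $\beta$-axis. The projection is an open
interval. If $R\cap R'$ meets $C$, then the intervals of $R$ and $R'$
overlap. Charge the pair to the region whose interval has the larger
left endpoint, breaking ties arbitrarily. Left endpoints may be
$-\infty$.

Consider the pairs charged to a given region. The intervals of all its
partners contain every point of its interval that is far enough to the
left. So a single vertical line meets all these partners inside $C$, and
there are at most $s$ of them.
\end{proof}

\end{document}
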